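# Manifold Fitting under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao and Xia showed that a manifold observed with Gaussian noise of level $\sigma$ can be fitted to within $O(\sigma)$, although the noise is unbounded. We determine how far this extends. We let the noise law depend on the latent point, and assume only that its $p$-th moment is at most $\sigma^p$. For a $d$-dimensional manifold, error $O(\sigma)$ is then attainable if and only if $p\ge d/2$. Below this threshold, two manifolds at distance of order $\sigma^{2p/d}$ can generate exactly the same data distribution. More generally, we find the minimax Hausdorff error up to constants, jointly in $\sigma$ and the sample size, for every $p$ and for any number of noise moments held constant along the manifold. For centered noise of finite variance, the limiting error is $\sigma^{4/3}\log^{1/3}(1/\sigma)$ for surfaces, $\sigma^{8/7}$ for $d=3$, and $\sigma^{4/d}$ for $d\ge4$. All the rates are attained by a trimmed version of the Yao–Xia estimator, whose output is a manifold with reach bounded below independently of $\sigma$.

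## 1 Introduction

High-dimensional measurements are often governed by a few parameters, such as the pose of an object in an image. Manifold fitting tries to recover the submanifold that these parameters trace out in the ambient space. The recovered manifold can then be used to denoise observations by projection. The usual model is
$$x_i=y_i+\xi_i,\qquad i=1,\dots,N,$$
where the pairs $(y_i,\xi_i)$ are i.i.d., $y_i$ is uniform on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$, and only the $x_i$ are observed.

Much of the theory assumes bounded noise. Yao and Xia (2019) treat $\xi_i\sim G_\sigma=N(0,\sigma^2I)$, for which a large sample always contains points far from $\mathcal M$. From about $\sigma^{-(d+2)/2}$ observations, they obtain a manifold within $O(\sigma)$ of $\mathcal M$, with a reach bound of order $\sqrt\sigma$.

Gaussian noise is the mildest kind of unbounded noise. Occlusion, saturation and dropped frames produce rare large errors, and these errors depend on the signal. For example, a dropped frame is replaced by the same default image whatever the pose. This paper asks what accuracy remains possible when the law of $\xi_i$ given $y_i$ is known only through its moments.

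### 1.1 Related work

Genovese et al. (2012a,b) began the minimax study of manifold estimation. The noiseless rate is $(\log N/N)^{2/d}$ (Kim and Zhou, 2015). Aamari and Levrard (2018, 2019) treat small bounded noise and uniform clutter. For bounded, conditionally centered noise, Puchkin and Spokoiny (2019) prove the lower bound $(\sigma^2\log N/N)^{2/(d+4)}$. Both rates appear as terms in ours.

For independent Gaussian noise, Fefferman et al. (2018) also obtain error $O(\sigma)$, under a restriction on the sample size. Later work reaches $O(\sigma^2\log(1/\sigma))$ (Yao et al., 2023) and $O(\sigma^2)$ (Fefferman et al., 2019; Li and Yao, 2026; Qiao and Yao, 2026). Capitao-Miniconi et al. (2023) allow an unknown noise law under independence assumptions, with logarithmic rates. We know of no earlier sharp rates under a polynomial moment condition.

The closest lower bound is that of Aamari and Knop (2020). They show that statistical queries with adversarial tolerance $\delta$ determine a noiseless manifold only to within $\delta^{2/d}$. We also borrow several ideas from robust statistics:

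- Under a $p$-th moment bound, a fraction $\gamma$ of corrupted or unseen data leaves a mean uncertain by $\sigma\gamma^{1-1/p}$, and trimming is a remedy (Devroye et al., 2016; Steinhardt et al., 2018; Lugosi and Mendelson, 2021).
- Two laws that are close in total variation can be made equal by contamination (Chen et al., 2018).
- A plane can be fitted robustly by minimizing a quantile of the residuals (Rousseeuw, 1984).

Averaging over cylinders is used by Fefferman et al. (2019), Puchkin and Spokoiny (2019) and Yao et al. (2023). Our final gluing step is the construction of Yao and Xia, which builds on Fefferman et al. (2018).

### 1.2 Motivation

Yao and Xia use the Gaussian law mostly to control averages of powers of $\|\xi_i\|$. One step is different. To bound their weights, they use a Gaussian tail estimate to show that the mass entering a ball of radius $r$ from distant parts of $\mathcal M$ is $O(r^d)$. This step ties the tail of the noise to the intrinsic dimension. The following heuristic suggests that no method can avoid the tie.

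Consider a bump on $\mathcal M$ of width $w$ and height $w^2$. It has bounded curvature and carries mass $w^d$. A $p$-th moment bound lets every point of $\mathcal M$ jump a distance of order one with probability $\sigma^p$, and all these jumps may land on the bump. If $w^d\le\sigma^p$, they can draw a false copy of it, which causes an error $\sigma^{2p/d}$. If they make up only a fraction $\gamma=\sigma^p/w^d$ of the local mass, they can still pass for the tail of the local noise. They then conceal a displacement $\sigma\gamma^{1-1/p}$.

There is also a local effect. A mixed moment of order $q$ that varies across the bump imitates a normal displacement $\sigma^qw^{1-q}$. We prove that these three effects are real and that, for unlimited data, there are no others.

The heuristic also shows why we trim. Incoming mass can move an untrimmed local mean by $r\sigma^p/r^d$. At the Yao–Xia bandwidth $r=\sqrt\sigma$, this exceeds $\sigma$ as soon as $p<(d+1)/2$.

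### 1.3 Main contribution

We find the minimax error under moment assumptions, up to constants. In particular:

- Error $O(\sigma)$ is attainable exactly when $p\ge d/2$. The required sample size is then of order $\sigma^{-d/2}\log(1/\sigma)$.
- For centered noise with $p>1$, error $o(\sigma)$ is attainable exactly when $p>d/2$.
- No finite number of moment conditions yields the Gaussian accuracy $\sigma^2$.
- One explicit estimator attains all the rates, and its output has reach bounded below by a constant.

The lower bounds that do not involve $N$ come from pairs of manifolds with identical data distributions.

### 1.4 Organization

Section 2 defines the estimator and states the results. Section 3 analyzes the trimmed averages, and Section 4 constructs pairs of manifolds that are hard to distinguish. Section 5 proves the main theorems. Section 6 gives examples, and Section 7 discusses the scope of the results. Two geometric proofs are deferred to Appendix A.

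## 2 Proposed method

### 2.1 Model and notation

Fix $1\le d<D$ and $\tau>0$, and fix $V$ large enough in terms of $d$ and $\tau$ (see Section 4.1). Let $\mathcal G$ be the class of compact $d$-dimensional $C^2$ submanifolds of $\mathbb R^D$ without boundary, with reach at least $\tau$ and volume at most $V$.

We write $H$ for Hausdorff distance and $B(x,r)$ for a closed ball. For $\mathcal M\in\mathcal G$, let $\mu$ be the uniform distribution, $x^*$ the point of $\mathcal M$ nearest to $x$, and $\Pi_a$ the projection onto the normal space at $a$. We use the following standard facts (Federer, 1959; Niyogi et al., 2008). First,
$$\operatorname{reach}(\mathcal M)^{-1}=\sup_{a\ne y\in\mathcal M}\frac{2\|\Pi_a(y-a)\|}{\|y-a\|^2}.\tag{2.1}$$
Second, $\mathcal M$ is a graph over its tangent plane within a fixed distance of each $a\in\mathcal M$, and $\|\Pi_a-\Pi_y\|\le C\|a-y\|$. Third, $\mu(B(x,r))\le Cr^d$ for all $x$ and $r$, while $\mu(B(a,r))\ge cr^d$ for $a\in\mathcal M$ and $r\le c$.

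Let $Q_y$ be the law of $\xi_i$ given $y_i=y$.

**Definition.** For $p>0$, the class $\mathcal Q_{p,0}(\sigma)$ consists of the measurable families $Q=(Q_y)$ with
$$\int\|\xi\|^p\,dQ_y\le\sigma^p\qquad\text{for every }y.$$
For $p>1$ and an integer $1\le m\le p$, the subclass $\mathcal Q_{p,m}(\sigma)$ also requires that every $Q_y$ have mean zero, and that the moments of $Q_y$ up to order $m$ not depend on $y$. A *model* is a pair $(\mathcal M,Q)$ with $\mathcal M\in\mathcal G$ and $Q\in\mathcal Q_{p,m}(\sigma)$.

Thus $m=1$ means centered noise, and $m=2$ means centered noise with an unknown constant covariance.

Constants $c,C>0$ depend only on $d,D,\tau,V,p,m$. Unnumbered ones may change between occurrences. Throughout, $\sigma$ is sufficiently small and $N$ is sufficiently large, with no relation between them. Put
$$\delta_\sigma=\begin{cases}\sigma^p,&p\ne d,\\ \sigma^p\log(1/\sigma),&p=d,\end{cases}\qquad \delta_N=\frac{\log N}N,\qquad\delta=\delta_\sigma+\delta_N.$$
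For $m=0$, set $q=1$ and $\rho=\delta^{2/d}+\sigma$. For $m\ge1$, set $q=\min(p,m+1)$, $p'=p/(p-1)$, and
$$\rho=\delta^{\frac2d}+(\sigma^{p'}\delta)^{\frac2{d+2p'}}+\sigma^{\frac{2q}{q+1}}+(\sigma^2\delta_N)^{\frac2{d+4}}.\tag{2.2}$$
Let $\rho_\infty$ be the value of $\rho$ when $\delta_N$ is replaced by zero.

### 2.2 Definition of the fitted manifold

The estimator uses constants $c_0,C_1,C_0$, chosen in that order in Section 3. Set $\beta=m+3$ and
$$r=C_0\sqrt\rho,\qquad s=C_1t,\qquad t=\begin{cases}r^2,&m=0,\\ \max\{r^2,(\sigma^p/r^2)^{1/(p-1)}\},&m\ge1.\end{cases}$$
Split the sample into two halves. Steps 1 and 2 use the first half, and Step 3 uses the second.

**Step 1.** Keep each point $z$ of the grid $\frac r{2\sqrt D}\mathbb Z^D$ for which $B(z,r)$ contains more than $c_0Nr^d$ observations.

**Step 2.** For each kept $z$, find an affine $d$-plane $L_z$ that minimizes the following width: the least $b$ such that all but at most $c_0Nr^d$ of the observations in $B(z,4r)$ lie within $b$ of $L_z$. An additive error $r^2$ is allowed, so a finite search suffices. Let $U_z$ be the orthogonal projection onto the direction of $L_z$.

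**Step 3.** Compute the trimmed average
$$\hat x_z=\frac{\sum_iW_z(x_i)x_i}{\sum_iW_z(x_i)},\qquad W_z(x)=\Big(1-\frac{\|U_z(x-z)\|^2}{r^2}\Big)_+^\beta\,\mathbf 1\{\operatorname{dist}(x,L_z)\le s\}.$$

**Step 4.** Apply the Yao–Xia construction to $\hat X=(\hat x_z)$ with bandwidth $R=100r$. That is, let $P_z$ project onto the orthogonal complement of the top $d$ eigenvectors of
$$\sum_{\|\hat x_{z'}-\hat x_z\|\le2R}(\hat x_{z'}-\hat x_z)(\hat x_{z'}-\hat x_z)^T.$$
Let the weights $\alpha_z(x)$ be proportional to $(1-\|x-\hat x_z\|^2/R^2)_+^\beta$ and sum to one. Let $\Psi_x$ project onto the top $D-d$ eigenvectors of $\sum_z\alpha_z(x)P_z$. Define
$$f(x)=\Psi_x\Big(x-\sum_z\alpha_z(x)\hat x_z\Big),\qquad \mathcal M_{\rm out}=\{x:\operatorname{dist}(x,\hat X)\le R/10,\ f(x)=0\}.$$
If a step is undefined, the output is arbitrary. No neighborhood of $\mathcal M$ has to be supplied.

### 2.3 Convergence, smoothness and optimality

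**Theorem 1.** *In every model, with probability at least $1-1/N$, the set $\mathcal M_{\rm out}$ is a $C^2$ submanifold homeomorphic to $\mathcal M$, and*
$$H(\mathcal M_{\rm out},\mathcal M)\le C\rho,\qquad\operatorname{reach}(\mathcal M_{\rm out})\ge c.$$

**Theorem 2.** *There are two models under which $x_1$ has the same law and whose manifolds satisfy $H(\mathcal M_+,\mathcal M_-)\ge c\rho_\infty$. Up to order $m$, all the noise laws in both models have the moments of one isotropic Gaussian.*

**Theorem 3.** *For every estimator $\widehat{\mathcal M}$, there is a model in which $H(\widehat{\mathcal M},\mathcal M)\ge c\rho$ with probability at least $1/4$.*

Hence $\rho$ is the minimax rate. To describe its limit, let $\omega(\sigma)$ be the supremum of $H(\mathcal M,\mathcal M')$ over pairs of models with the same law of $x_1$.

**Corollary 4.** *If $m=0$, then $\omega(\sigma)\asymp\sigma^{\min(1,2p/d)}$. If $m\ge1$, then $\omega(\sigma)\asymp\sigma^\theta$ with*
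$$\theta=\min\Big\{\frac{2p}d,\ \frac{2p}{d+2-d/p},\ \frac{2p}{p+1},\ \frac{2(m+1)}{m+2}\Big\},$$
*except when $p=d$ and $m\ge d-1$. In that case,*
$$\omega(\sigma)\asymp\sigma^{\frac{2d}{d+1}}\big(\log(1/\sigma)\big)^{\frac{2(d-1)}{d(d+1)}}.$$

*Proof.* Apply Theorem 1 to two models with the same law, use the triangle inequality, and let $N\to\infty$. This gives $\omega\le C\rho_\infty$, and Theorem 2 gives the reverse bound. The exponents follow from $p+p'=pp'$. When $p=d$, the second term of (2.2) has exponent $2d/(d+1)$. It dominates the third term exactly when $q=d$. ∎

Theorem 1 rests on Lemmas 5 and 6 and Propositions 7 and 8. Theorems 2 and 3 rest on Lemmas 9 and 10 and Proposition 11. The two chains are independent.

## 3 Bounds regarding the trimmed averages

Put $\gamma=(\sigma/r)^p+\delta/r^d$. The definition of $\rho$ gives $\sigma\le r^{1+1/q}$ and $\delta\le C_0^{-d}r^d$. So $Nr^d\ge C_0^d\log N$, and we may make $r$, $\sigma/r$ and $\gamma$ as small as we wish. We also have
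$$\max(\sigma,r^2)\le t,\qquad s\le r/2,\tag{3.1}$$
and, for $m\ge1$,
$$\sigma^qr^{1-q}\le r^2,\qquad\sigma^pt^{1-p}\le r^2,\qquad\sigma^2\delta_N\le r^{d+4},\qquad t\gamma\le2r^2.\tag{3.2}$$

For $m=0$, (3.1) is immediate. For $m\ge1$, $\sigma$ is a weighted geometric mean of the two entries defining $t$, so $\sigma\le t$. Also $\sigma^p\le(r/C_0)^{p+1}$, so $t\le\max(r^2,r/C_0)$. This gives $s\le r/2$ for $C_0\ge2C_1$, and $t(\sigma/r)^p\le r^2$. Finally, $t\delta\le r^{d+2}$ follows from $\delta\le r^d$ and $\sigma^{p'}\delta\le r^{d+2p'}$. The other bounds follow directly from the definitions.

The constants in the next two lemmas do not depend on $C_0$ or $C_1$.

### 3.1 Mass arriving from far away

**Lemma 5.** *For every $x\in\mathbb R^D$ and $r'\ge r$,*
$$\mathbb P\big(\|x_1-x\|\le r',\ \|y_1-x\|>2r'\big)\le C\gamma r^d.$$

*Proof.* On this event, $\|\xi_1\|\ge\|y_1-x\|/2$. By Markov's inequality and a decomposition into dyadic shells, the probability is at most
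$$\int_{\|y-x\|>2r}\Big(\frac{2\sigma}{\|y-x\|}\Big)^pd\mu(y)\le C\sigma^p\Big(1+\sum_{j\ge0:\,2^jr\le1}(2^jr)^{d-p}\Big).$$
This is at most $C\delta_\sigma$ if $p\le d$, and at most $C\sigma^pr^{d-p}$ if $p>d$. ∎

### 3.2 Properties of $L_z$

**Lemma 6.** *For suitable $c_0$ and all large $C_0$, the following hold with probability at least $1-1/(2N)$.*

*(i) Every grid point within $r/4$ of $\mathcal M$ is kept, and every kept point is within $2r$ of $\mathcal M$.*

*(ii) For every kept $z$, with $a=z^*$, and every $x\in B(a,5r)$,*
$$r\|I-U_z-\Pi_a\|\le C_2(\sigma+r^2),\qquad\big|\operatorname{dist}(x,L_z)-\|\Pi_a(x-a)\|\big|\le C_2(\sigma+r^2).$$

The proof is in Appendix A.1.

### 3.3 A bound on $\hat x_z$

**Proposition 7.** *With probability at least $1-1/N$, the conclusions of Lemma 6 hold and every kept $z$ satisfies*
$$\|\hat x_z-z^*\|\le2r,\qquad\operatorname{dist}(\hat x_z,\mathcal M)\le Cr^2.$$

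*Proof.* Condition on a first half for which Lemma 6 holds. There are at most $Cr^{-d}\le N$ kept points, so it suffices to treat one of them with failure probability $O(N^{-3})$.

Write $a=z^*$ and $\ell(x)=\Pi_a(x-a)$. Write $W_z=K\cdot\mathbf 1\{\operatorname{dist}(\cdot,L_z)\le s\}$, where $K$ is the smooth factor. Call $y\in\mathcal M$ *near* if $\|y-a\|\le4r$. By (2.1), near points satisfy $\|\ell(y)\|\le Cr^2$.

Since $z-a$ is normal at $a$, Lemma 6 bounds both $\|U_z(a-z)\|$ and $\operatorname{dist}(a,L_z)$ by $2C_2(\sigma+r^2)$. For $C_1$ large, Lemma 6 and (3.1) therefore give
$$W_z(x)\ne0\ \Longrightarrow\ \|x-a\|\le2r\ \text{ and }\ \|\ell(x)\|\le2s,\tag{3.3}$$
$$y\text{ near},\ \|\xi\|\le s/2\ \Longrightarrow\ W_z(y+\xi)=K(y+\xi).\tag{3.4}$$

For $C_1$ large we also have $Q_y(\|\xi\|\le s/2)\ge1/2$. Considering $y\in B(a,r/4)$ shows that $\mathbb EW_z(x_i)\ge cr^d$. By Chernoff's bound, $\sum_iW_z(x_i)\ge cNr^d$ with the required probability. Then (3.3) gives $\|\hat x_z-a\|\le2r$, and so
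$$\operatorname{dist}(\hat x_z,\mathcal M)\le\|\ell(\hat x_z)\|+Cr^2.$$
If $m=0$, then $s=C_1r^2$ and (3.3) finishes the proof. For $m\ge1$, put $F=W_z\ell$. It remains to show that $\|\sum_iF(x_i)\|\le CNr^{d+2}$.

*The mean.* By Lemma 5, (3.3) and (3.2), points $y$ that are not near contribute at most $Cs\gamma r^d\le Cr^{d+2}$ to $\|\mathbb EF(x_i)\|$.

For near $y$, let $T_y(\xi)$ be the Taylor polynomial of degree $m$ of $K\ell$ at $y$. On $B(a,5r)$, the derivatives of $K\ell$ of order $j\le m+1$ are $O(r^{1-j})$. If $\|\xi\|\le s/2$, then (3.4) gives
$$\|F(y+\xi)-T_y(\xi)\|\le C\|\xi\|^{m+1}r^{-m}\le C\|\xi\|^qr^{1-q}.$$
If $\|\xi\|>s/2$, then, because $s\le r$ and $m\le p$,
$$\|F(y+\xi)\|+\|T_y(\xi)\|\le Cs+C\sum_{j=1}^m\|\xi\|^js^{1-j}\le C\|\xi\|^ps^{1-p}.$$
By (3.2), $\int F(y+\xi)\,dQ_y$ is therefore within $Cr^2$ of
$$\int T_y\,dQ_y=K(y)\ell(y)+\sum_{2\le|\kappa|\le m}c_\kappa\,\partial^\kappa(K\ell)(y).$$
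Here $\kappa$ is a multi-index, $|c_\kappa|\le\sigma^{|\kappa|}$, and $c_\kappa$ does not depend on $y$.

Expand by the product rule. Terms in which $\ell$ is not differentiated are $O(r^2)$. Each remaining term has the form $b\,\partial^{\kappa'}K(y)$, where $j=|\kappa'|\ge1$ and $b$ is a constant vector with $\|b\|\le C\sigma^{j+1}$.

To integrate such a term, use the coordinate $u=U_z(y-z)$. By Lemma 6, this is a chart on the near part of $\mathcal M$, and its range contains $\{\|u\|\le r\}$. The volume element $J$ satisfies $|J(u)-J(0)|\le Cr$. The function $\partial^{\kappa'}K$ depends only on $u$ and integrates to zero against $du$. The term therefore contributes at most $C\sigma^{j+1}r^{d+1-j}\le Cr^{d+2}$. Altogether, $\|\mathbb EF(x_i)\|\le Cr^{d+2}$.

*The fluctuation.* For near $y$, we have $\|F(y+\xi)\|\le\min(2s,Cr^2+\|\xi\|)$. The $Q_y$-expectation of $\min(2s,\|\xi\|)^2$ is at most $\sigma^2$ if $p\ge2$. It is at most $C\sigma^pt^{2-p}\le Cr^2t$ if $p<2$. The remaining $y$ contribute at most $Cs^2\gamma r^d$ to the second moment. Hence
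$$\mathbb E\|F(x_i)\|^2\le Cr^d(\sigma^2+r^2t).$$
By Bernstein's inequality and (3.2), with probability $1-O(N^{-3})$ the average of the $F(x_i)$ differs from its mean by at most
$$C\sqrt{r^d(\sigma^2+r^2t)\delta_N}+Ct\delta_N\le Cr^{d+2}.\qquad∎$$

### 3.4 Properties of the zero set of $f$

The last step is deterministic. Its proof is in Appendix A.2.

**Proposition 8.** *Suppose that every point of $\hat X$ is within $Cr^2$ of $\mathcal M$, that every point of $\mathcal M$ is within $3r$ of $\hat X$, and that every ball of radius $4R$ contains at most $C$ members of $\hat X$. Then, for small $r$, the set $\mathcal M_{\rm out}$ is a $C^2$ submanifold homeomorphic to $\mathcal M$, with $H(\mathcal M_{\rm out},\mathcal M)\le Cr^2$ and reach at least $c$.*

## 4 Bounds regarding a pair of bumps

### 4.1 Properties of the bumps

Write points of $\mathbb R^{d+1}\subset\mathbb R^D$ as $(u,v)$ with $u\in\mathbb R^d$. Fix a smooth closed convex hypersurface $\mathcal M_0\subset\mathbb R^{d+1}$ that has reach at least $2\tau$ and contains the disc $\{\|u\|\le2\tau,\ v=0\}$. Our assumption on $V$ is that $V\ge2\operatorname{Vol}(\mathcal M_0)$.

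For smooth $h$ supported in $\{\|u\|<\tau\}$, form $\mathcal M_h$ by replacing the disc with the graph of $h$. If $\|h\|_{C^2}$ is below a small constant, then $\mathcal M_h\in\mathcal G$. This follows from the stability of reach under $C^2$-small diffeomorphisms (Federer, 1959, Theorem 4.19). For two such functions, the slopes are small, so
$$H(\mathcal M_h,\mathcal M_{h'})\ge\tfrac12\|h-h'\|_\infty.\tag{4.1}$$

Fix $g\in C_c^\infty((0,1)^d)$ with $\|g\|_\infty=1$. For a small width $w$ and a small constant $c_1$, put $\epsilon=c_1w^2$ and $h_0(u)=\epsilon g(u/w)$. Let $S_b$ denote translation by $be_1$, acting on functions and measures. Define
$$h=\prod_{i=0}^{m-1}(I-S_{2^iw})\,h_0.$$
This is a row of $2^m$ disjoint bumps with the classical Prouhet–Thue–Morse signs. It is supported in the box $\Omega=[0,2^mw]\times[0,w]^{d-1}$.

The manifolds $\mathcal M_\pm=\mathcal M_{\pm h}$ have equal volume, and $H(\mathcal M_+,\mathcal M_-)\ge\epsilon$. Let $\Delta$ be the volume measure of $\mathcal M_+$ minus that of $\mathcal M_-$. Call a function or signed measure *balanced* if it annihilates all polynomials of degree at most $m$.

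**Lemma 9.** *The measure $\Delta$ is balanced. If $\chi$ is smooth and supported in $B(0,s)$, then*
$$\chi*\Delta=\int_\Omega\zeta_u\,du,$$
*where each function $\zeta_u$ is balanced, is supported in $B((u,0),s+\epsilon)$, and satisfies $|\zeta_u|\le C\epsilon w^m\|\nabla^{m+1}\chi\|_\infty$.*

*Proof.* Let $\Delta_0$ be the corresponding measure for $h_0$. Changing the sign of a bump changes the sign of its measure, so
$$\Delta=\prod_{i=0}^{m-1}(I-S_{2^iw})\Delta_0.$$
Each difference lowers the degree of a polynomial, and $\Delta_0$ has total mass zero. Thus $\Delta$ is balanced.

On smooth functions, $I-S_b=\int_0^bS_{b'}\partial_1\,db'$. Therefore
$$\chi*\Delta=\int S_b(\partial_1^m\chi*\Delta_0)\,\pi(db),$$
where $\pi$ is a positive measure on $[0,(2^m-1)w]$ of mass at most $Cw^m$. Let $J_0=(1+\|\nabla h_0\|^2)^{1/2}$. Then $\partial_1^m\chi*\Delta_0=\int\zeta_u^0\,du$, where
$$\zeta^0_u(x)=J_0(u)\big[\partial_1^m\chi\big(x-(u,h_0(u))\big)-\partial_1^m\chi\big(x-(u,-h_0(u))\big)\big].$$
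Integrating by parts $m$ times shows that $\zeta_u^0$ is balanced. It is bounded by $C\epsilon\|\nabla^{m+1}\chi\|_\infty$ and vanishes unless $u\in[0,w]^d$. Now take $\zeta_u=\int S_b\zeta^0_{u-be_1}\,\pi(db)$. ∎

### 4.2 Properties of the noise laws

Call a probability law *admissible* if it has the moments of $G_\sigma$ up to order $m$ and its $p$-th moment is at most $C\sigma^p$. It suffices to prove Theorems 2 and 3 with admissible laws, because dividing $\sigma$ by a constant changes $\rho$ and $\rho_\infty$ only by constant factors.

Choose $\chi_\kappa\in C_c^\infty(B(0,1))$, for $|\kappa|\le m$, dual to the monomials of degree at most $m$. For a measure $\lambda$ and a scale $s$, put
$$\chi_s[\lambda](x)=s^{-D}\sum_{|\kappa|\le m}\Big(\int(\xi/s)^\kappa\,d\lambda(\xi)\Big)\chi_\kappa(x/s).$$
This function is supported in $B(0,s)$. It has the moments of $\lambda$ up to order $m$, and it depends on $\lambda$ only through them.

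**Lemma 10.** *There is $c_2>0$ with the following property. If $\lambda\ge0$ and $\int(1+\|\xi/\sigma\|^p)\,d\lambda\le c_2$, then*
$$G[\lambda]=G_\sigma-\chi_\sigma[\lambda]+\lambda$$
*is admissible, and $G[\lambda]\ge\lambda$.*

*Proof.* Since $m\le p$, we have $|\chi_\sigma[\lambda]|\le Cc_2\sigma^{-D}$. For small $c_2$, this is below the density of $G_\sigma$ on $B(0,\sigma)$. The moment conditions follow directly. ∎

### 4.3 A bound on the discrepancy

Write $y_\pm=(u,\pm h(u))$ and $J=(1+\|\nabla h\|^2)^{1/2}$. Suppose a noise law is attached to each $y_\pm$ with $u\in\Omega$. Let $\mathsf P_\pm$ be the integral of the law of $y_\pm+\xi$ against $J(u)\,du$ over $\Omega$. The *discrepancy* is $\Gamma=\mathsf P_+-\mathsf P_-$.

If the noise laws are admissible, then $\Gamma$ is balanced. Indeed, for a polynomial $\psi$ of degree at most $m$,
$$\int\psi\,d\Gamma=\int(\psi*G_\sigma)\,d\Delta=0.$$

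**Proposition 11.** *Let $\sigma^{q/(q+1)}\le w\le c$. In each of the following cases, admissible noise laws can be chosen so that*
$$\int(1+\|x/w\|^p)\,d|\Gamma|\le C\eta.\tag{4.2}$$

*(i) $\eta=w^d$.*

*(ii) $\eta=w^d(w^2/\sigma)^{p'}$, provided $m\ge1$ and $w\le\sqrt\sigma$.*

*(iii) $\eta=0$, provided $w=\sigma^{q/(q+1)}$.*

*Proof.* For (i), use $G_\sigma$ everywhere and note that $\sigma\le w$.

For the other cases we choose a scale $s\in[\sigma,w]$. In (ii), take $s=(\sigma^p/w^2)^{1/(p-1)}$. In (iii), take $s=\sigma$ if $q=m+1$, and $s=w$ otherwise. Then $\epsilon\le\sigma\le s$, and
$$\sigma^ps^{1-p}=w^2\ \text{ in (ii)},\qquad\sigma^ps^{1-p}=w^2(w/s)^m\ \text{ in (iii)}.\tag{4.3}$$

Apply Lemma 10 to a multiple of Lebesgue measure on $B(0,3s)$. This gives an admissible density $\nu$ with
$$\nu\ge c(\sigma/s)^ps^{-D}\quad\text{on }B(0,3s).\tag{4.4}$$
Put $\chi=\chi_s[G_\sigma]$, so that $\|\nabla^j\chi\|_\infty\le Cs^{-D-j}$ for $j\le m+1$. In (iii), take $\zeta_u$ from Lemma 9. In (ii), set $\zeta_u=0$.

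Give the observation from $y_+$ the density $\nu(x-y_+)$. Give the observation from $y_-$ the density
$$\nu(x-y_+)+\big[\chi(x-y_-)-\chi(x-y_+)+\zeta_u(x)/J(u)\big].\tag{4.5}$$
The bracket is supported in $B(y_+,3s)$. By (4.3), its absolute value is at most $Cc_1(\sigma/s)^ps^{-D}$. For small $c_1$, (4.4) then shows that (4.5) lies between $0$ and $2\nu(x-y_+)$. In particular, its $p$-th moment about $y_-$ is at most $C\sigma^p$.

Since $\nu-\chi$ and $\zeta_u$ are balanced, (4.5) has the moments of $\chi(x-y_-)$ up to order $m$, including total mass one. So the noise at $y_-$ is admissible.

Integrating over $\Omega$ gives $\Gamma=\chi*\Delta-\int_\Omega\zeta_u\,du$. In (iii), this is zero. In (ii), it is supported in $B(0,Cw)$ and has total variation at most $Cw^d\epsilon/s\le C\eta$. ∎

## 5 Proofs of Theorem 1, Theorem 2 and Theorem 3

**Proof of Theorem 1.** Work on the event of Proposition 7. Every point of $\mathcal M$ is within $r/4$ of a grid point $z$. That grid point is kept, so the point of $\mathcal M$ is within $3r$ of $\hat x_z$. Also $\|\hat x_z-z\|\le4r$ for every kept $z$, so a ball of radius $4R$ contains at most $C$ members of $\hat X$. Proposition 8 applies, and $r^2=C_0^2\rho$. ∎

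Both lower bounds use the same choice of width. Let $\delta'$ be $\delta_\sigma$ or $\delta_N$. For a small constant $c_3$, consider
$$w=c_3(\delta')^{1/d}\qquad\text{or, if }m\ge1,\qquad w=c_3(\sigma^{p'}\delta')^{1/(d+2p')}.\tag{5.1}$$
We may discard a choice with $w<\sigma^{q/(q+1)}$, because the term $\sigma^{2q/(q+1)}$ then dominates $w^2$. We may discard the second choice if $w>\sqrt\sigma$, because the first choice is then larger. In the remaining cases, Proposition 11(i) or (ii) applies, and
$$\eta\le c_3^d\delta',\qquad\log(1/w)\ge c\log(1/\delta'),\tag{5.2}$$
with $c$ independent of $c_3$.

**Proof of Theorem 2.** It suffices to realize each term of $\rho_\infty$. For the term $\sigma^{2q/(q+1)}$, use Proposition 11(iii) over $\Omega$ and the noise $G_\sigma$ elsewhere.

For the other terms, take $w$ from (5.1) with $\delta'=\delta_\sigma$. We cancel $\Gamma$ with mass sent from the rest of the manifold. The set
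$$\mathcal F=\{y\in\mathcal M_0:\|y\|\ge2\operatorname{diam}\Omega\}$$
lies on both $\mathcal M_+$ and $\mathcal M_-$. Integrating over the flat disc, and using (5.2) when $p=d$, gives
$$\Lambda:=\int_{\mathcal F}(\sigma/\|y\|)^p\,d\mathrm{vol}(y)\ge c\delta_\sigma.$$

Let $\Gamma=\Gamma_+-\Gamma_-$ be the Jordan decomposition. For $y\in\mathcal F$, let $\lambda_y^\pm$ be the image under $x\mapsto x-y$ of the measure
$$\Lambda^{-1}(\sigma/\|y\|)^p\,\Gamma_\mp.$$
Since $\|y\|\ge w\ge\sigma$,
$$1+\|x-y\|^p/\sigma^p\le C(\|y\|/\sigma)^p(1+\|x/w\|^p).$$
By (4.2) and (5.2), for small $c_3$,
$$\int(1+\|\xi/\sigma\|^p)\,d\lambda_y^\pm\le C\eta/\Lambda\le c_2.$$

On $\mathcal M_\pm$, use the noise of Proposition 11 over $\Omega$, the noise $G[\lambda_y^\pm]$ on $\mathcal F$, and $G_\sigma$ elsewhere. All these laws are admissible.

Because $\Gamma$ is balanced, $\lambda_y^+$ and $\lambda_y^-$ have the same moments up to order $m$. Hence $\chi_\sigma[\lambda_y^+]=\chi_\sigma[\lambda_y^-]$. So the contribution of $\mathcal F$ in the first model, minus that in the second, is exactly $\Gamma_--\Gamma_+$. This cancels the discrepancy over $\Omega$. The two volumes are equal, so the two laws of $x_1$ are equal. Finally, $H(\mathcal M_+,\mathcal M_-)\ge c_1w^2$. ∎

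**Proof of Theorem 3.** By Theorem 2, every estimator errs by at least $c\rho_\infty$ with probability at least $1/2$ in one of two models. It remains to treat the terms that involve $\delta_N$.

Take $w$ from (5.1) with $\delta'=\delta_N$. Place $n\ge cw^{-d}\ge N^c$ disjoint translates of $\Omega$ in $\{\|u\|<\tau\}$. On each translate, put $h$ or $-h$ according to an independent fair sign, together with the noise of Proposition 11. Use $G_\sigma$ elsewhere. The resulting manifolds have equal volume, and by (4.1) they are $\epsilon$-separated.

Since $\mathsf P_\pm=\mathsf P_+\wedge\mathsf P_-+\Gamma_\pm$, the law of $x_1$ is a mixture of $n+1$ components. One component does not depend on the signs. The $j$-th of the others depends only on the $j$-th sign, and it has a fixed weight $b\le Cc_3^d\delta_N$.

Reveal the component of every observation. The number of indices $j$ that never occur has mean $n(1-b)^N$, which is at least $4$ for small $c_3$. Its variance is at most its mean, because $(1-2b)^N\le(1-b)^{2N}$. So with probability at least $3/4$, some sign does not influence the data. Any rule then misidentifies the sign vector with probability at least $3/8$. An estimate with error below $\epsilon/2$ would identify it. This proves the lower bound $cw^2$.

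For the last term of (2.2), take $w=(\sigma^2\delta_N)^{1/(d+4)}$ and the noise $G_\sigma$. Let $h_1,\dots,h_n$ be $n\ge N^c$ translates of $h_0$ with disjoint supports. The manifolds $\mathcal M_{h_j}$ have equal volume and are $\epsilon/2$-separated.

Parametrize these manifolds by $\mathcal M_0$. In any two of the models, the densities of the base point and the conditional means of $x_1$ differ by at most $C\epsilon$, and only on a set of volume $Cw^d$. By the chain rule, the Kullback–Leibler divergence between the two samples is at most
$$CNw^d\epsilon^2/\sigma^2=Cc_1^2\log N.$$
For small $c_1$, Fano's inequality shows that any rule misidentifies $j$ with probability at least $1/2$ in one of the models. ∎

## 6 Examples

The table lists the exponent $\theta$ of Corollary 4 for centered noise ($m=1$).

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|---|
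| $p=2$ | 4/3 | 4/3 | 8/7 | 1 | 4/5 | 2/3 | 4/7 | 1/2 | 2/5 |
| $p=4$ | 4/3 | 4/3 | 4/3 | 4/3 | 4/3 | 16/13 | 32/29 | 1 | 4/5 |

The entry $p=d=2$ carries the extra factor $\log^{1/3}(1/\sigma)$. Yao and Xia use $d=10$ in their experiment on facial images. In that dimension, a guarantee of $O(\sigma)$ requires five moments.

When $p>d$, the dimension drops out and the limiting error is $\sigma^{2q/(q+1)}$. The exponent approaches $2$ as $p$ and $m$ grow, but never reaches it.

## 7 Discussion

Under a moment condition, the $O(\sigma)$ bound of Yao and Xia extends exactly as far as $p=d/2$. Below that value, the latent manifold cannot be located to within the size of a typical error, however many observations are available. Centering the noise does not move this threshold.

The threshold comes from heavy tails and dependence on the signal acting together. Suppose instead that $\xi_i$ is independent of $y_i$. Conditioning on $\xi_1$ then bounds the probability in Lemma 5 by $C(\sigma/r)^pr^d$ for the radii $r'\le6r$ that we use. So Theorem 1 holds with $\delta_\sigma$ replaced by zero, and any $p>0$ gives error $O(\sigma)$. We make no optimality claim for independent noise. In particular, Theorem 2 is consistent with the $O(\sigma^2)$ results for the exact Gaussian model.

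Our constants depend on $D$, and the estimator uses $\sigma$, $p$ and $m$. Adaptation to these parameters and the sharp dependence on $D$ are not addressed here.

## Appendix A. Proofs

### A.1 Proof of Lemma 6

For $a\in\mathcal M$, choose an orthonormal tangent basis $e_1,\dots,e_d$, and put $e_0=0$. Each ball $B_j=B(a+re_j,r/(10d))$ contains a ball of half its radius centered on $\mathcal M$. Since $\sigma/r$ is small, $\mathbb P(x_1\in B_j)\ge cr^d$. Fix $c_0$ so that this probability is at least $16c_0r^d$.

Call an observation *bad* for $a$ if it lies in $B(a,6r)$ and satisfies $\|\Pi_a(x_i-a)\|>A(\sigma+r^2)$. For $A\ge72/\tau$, (2.1) shows that a bad observation has either $\|y_i-a\|>12r$, or $\|y_i-a\|\le12r$ and $\|\xi_i\|>A\sigma$. By Lemma 5, it has probability at most $C(\gamma+A^{-p})r^d$. This is at most $c_0r^d/4$ if $A$ is large and $\gamma$ is small.

Apply Chernoff's bound at $a=z^*$, for the at most $Cr^{-d}$ grid points $z$ within $2r$ of $\mathcal M$. Recall that $Nr^d\ge C_0^d\log N$. With probability at least $1-N^{-2}$, the following hold for all these $a$ at once:

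- each $B_j$ contains more than $2c_0Nr^d$ observations from the first half;
- at most $c_0Nr^d$ observations from the first half are bad.

In particular, every grid point within $r/4$ of $\mathcal M$ is kept.

Now let $\operatorname{dist}(z,\mathcal M)>2r$. Lemma 5 gives $b_z:=\mathbb P(x_1\in B(z,r))\le C\gamma r^d$. With $k=\lceil c_0Nr^d\rceil$ and $\gamma$ small, $z$ is kept with probability at most
$$(eNb_z/k)^k\le eNb_z2^{1-k}.$$
The balls have bounded overlap, so $\sum_zb_z\le C$. The probability that any such $z$ is kept is therefore at most $N^{-2}$. This proves (i).

For (ii), note that $B_j\subset B(z,4r)\subset B(a,6r)$. The tangent plane at $a$ is a competitor in Step 2, so the width attained by $L_z$ is at most $(A+1)(\sigma+r^2)$. By counting, each $B_j$ contains an observation within $C(\sigma+r^2)$ of both planes. Let $a_j$ be its projection onto the tangent plane. The matrix with columns $(a_j-a_0)/r$ is within $1/5$ of $(e_1,\dots,e_d)$ in operator norm.

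Let $\ell'(x)$ be $x$ minus its projection onto $L_z$. This affine map has linear part $I-U_z$, and $\|\ell'(a_j)\|\le C(\sigma+r^2)$ for every $j$. Hence
$$\|\ell'(a)\|+r\|(I-U_z)(I-\Pi_a)\|\le C(\sigma+r^2).$$
The projections $U_z$ and $I-\Pi_a$ have equal rank, so $\|(I-U_z)(I-\Pi_a)\|=\|I-U_z-\Pi_a\|$. It follows that $\|\ell'(x)-\Pi_a(x-a)\|\le C(\sigma+r^2)$ on $B(a,5r)$. ∎

### A.2 Proof of Proposition 8

Fix $a\in\mathcal M$, and write $x=a+(u,v)$ in tangent and normal coordinates. We work on the box $\mathcal B_a=\{\|u\|\le R/4,\ \|v\|\le R/4\}$. Only points $\hat x_z\in B(a,3R/2)$ have nonzero weight there. For such a point,
$$B(a,R/2)\subset B(\hat x_z,2R)\subset B(a,4R).$$
Every member of $\hat X$ in $B(a,4R)$ has normal coordinate $O(r^2)$.

Deleting the normal coordinates therefore changes the matrix that defines $P_z$ by $O(r^3)$. For every unit tangent vector $e$, there are members of $\hat X$ within $4r$ of both points $a\pm Re/4$. So the modified matrix has rank $d$, and its nonzero eigenvalues are at least $cr^2$. The Davis–Kahan theorem bounds the change in a spectral projection by a constant times the perturbation divided by the spectral gap. Thus $\|P_z-\Pi_a\|\le Cr$.

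Some member of $\hat X$ is within $3r$ of $a$, so the unnormalized weights have sum at least $c$ on $\mathcal B_a$. Hence $\|\nabla^j\alpha_z\|\le Cr^{-j}$ for $j\le2$. Near $\Pi_a$, the projection onto the top $D-d$ eigenvectors is a smooth function of the matrix. Therefore
$$\|\nabla^j(\Psi_x-\Pi_a)\|\le Cr^{1-j},\qquad j\le2.$$
In particular, $\Pi_a$ is injective on the range of $\Psi_x$. So $f(x)=0$ if and only if $\Pi_af(x)=0$.

Write $\Pi_af(x)=v+E(x)$, where
$$E(x)=-\sum_z\alpha_z(x)\Pi_a(\hat x_z-a)+\Pi_a(\Psi_x-\Pi_a)\sum_z\alpha_z(x)(x-\hat x_z).$$
The bounds above give $\|\nabla^jE\|\le Cr^{2-j}$ for $j\le2$. For each $u$, the map $v\mapsto-E$ is thus a contraction of $\{\|v\|\le R/4\}$ into itself. By the implicit function theorem, the zeros of $f$ in $\mathcal B_a$ form a $C^2$ graph $v=\varphi(u)$ with
$$\|\nabla^j\varphi\|\le Cr^{2-j},\qquad j\le2.\tag{A.1}$$

This graph lies within $Cr^2$ of $\mathcal M$, and hence within $R/10$ of $\hat X$. It therefore equals $\mathcal M_{\rm out}\cap\mathcal B_a$. Every $x\in\mathcal M_{\rm out}$ lies in $\mathcal B_{x^*}$, with $u=0$. So $\mathcal M_{\rm out}$ is a compact $C^2$ submanifold, and $H(\mathcal M_{\rm out},\mathcal M)\le Cr^2$. The map $x\mapsto x^*$ is a continuous bijection onto $\mathcal M$, and hence a homeomorphism.

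For the reach, take $x,x'\in\mathcal M_{\rm out}$. Put $a=x^*$, and let $\Pi'$ be the normal projection of $\mathcal M_{\rm out}$ at $x$. If $\|x'-x\|\le R/5$, then (A.1) and Taylor's theorem give $\|\Pi'(x'-x)\|\le C\|x'-x\|^2$. Otherwise, use $\|\Pi'-\Pi_a\|\le Cr$ and apply (2.1) to $a$ and $(x')^*$:
$$\|\Pi'(x'-x)\|\le Cr\|x'-x\|+C\|x'-x\|^2+Cr^2\le C\|x'-x\|^2.$$
By (2.1), applied to $\mathcal M_{\rm out}$, its reach is at least $c$. ∎
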